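\documentclass[10pt,conference]{IEEEtran}
\usepackage{times,amsmath}
\def\beginofproof{\noindent {\bf Proof. }}
\def\endofproof{\hfill\rule{6pt}{6pt}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{example}{Example}

\begin{document}

\title{A Short Enumeration of the Stopping Sets of Full-Rank
Parity-Check Matrices of Binary Hamming Codes}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
Abdel-Ghaffar and Weber found a formula for the number of stopping sets of
each size in the $m\times(2^m-1)$ parity-check matrix of the binary Hamming
code. We give a short, self-contained proof of this formula, including the
recursion and the explicit expression for its coefficients. The proof
expands a single product, which tests whether the columns of a matrix are
distinct and non-zero. It needs no Stirling numbers, and it shows that the
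coefficients count, up to sign, triangular systems of equations of the form
$x_j=x_i$ or $x_j=0$.
\end{abstract}

\section{Introduction} \label{intro}

Let $\bf H$ be a parity-check matrix of a binary linear code of length $n$.
A subset of $\{1,2,\ldots,n\}$ is a {\em stopping set} if the columns of
$\bf H$ that it indexes form a matrix without a row of weight one. We write
$S_l$ for the number of stopping sets of size $l$, so that $S_0=1$. These
numbers matter on the binary erasure channel, where iterative decoding based
on $\bf H$ fails exactly when all positions of some non-empty stopping set
are erased \cite{DPTRU}.

Throughout, $\bf H$ is a full-rank parity-check matrix of the
$[2^m-1,2^m-m-1,3]$ Hamming code, $m\ge 3$. That is, $\bf H$ has $m$ rows,
and its columns are the non-zero binary vectors of length $m$, each taken
once. For this matrix, McEliece \cite{McE} stated that
\begin{equation} \label{eqME}
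S_3=\frac{1}{6}\left(5^m-3^{m+1}+2^{m+1}\right).
\end{equation}
Abdel-Ghaffar and Weber \cite[Theorem~2]{AW} extended this to all $l$. They
wrote $l!\,S_l$ as a combination of the powers $(2^{l-q}-(l-v))^m$, with
coefficients $(-1)^v\binom{l}{v}b(q,v)$, and gave both a recursion and an
explicit expression for $b(q,v)$. Their result is stated in full as
Theorem~\ref{Thm2} below. Jiang, Xia, and Fu \cite{JXF} later treated a
different matrix for the same code, whose rows are all the non-zero dual
codewords.

The proof in \cite{AW}, the only earlier one known to us, applies inclusion
and exclusion to the rows of $\bf H$. It then expands the result in Stirling
numbers of both kinds and rearranges a fourfold sum. This produces $b(q,v)$
as an alternating sum of Stirling numbers, and a further calculation
extracts the recursion. In this note, we sieve on coincidences between
columns instead. The rows are then independent of one another, so the $m$th
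powers appear immediately. Moreover, every part of the formula counts
something: $q$ is a number of equations, $v$ is the number of unknowns
occurring in them, $2^{l-q}-(l-v)$ is a number of solutions, and $|b(q,v)|$
is a number of systems. The recursion comes from deleting one equation.

Our starting point, that $l!\,S_l$ counts certain $m\times l$ matrices, is
taken from \cite{AW}, where it is used with a union bound to explain the
asymptotics of $S_l$. The sieve is also classical. It is Whitney's
broken-circuit expansion \cite{Whi} for a complete graph, and its terms
correspond to increasing forests; see Hallam, Martin, and Sagan
\cite[Section~2]{HMS}. The product that generates it is an analogue of
Jucys' factorization in the group ring of the symmetric group \cite{Juc}.
Equivalent sieves, indexed by permutations or by set partitions, are used by
Li and Wan \cite{LW} for vectors with distinct coordinates and by Kilibarda
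and Jovovi\'c \cite{KJ} for binary matrices with distinct columns. The
numbers $|b(q,v)|$ are known in connection with the diagonals of the
Stirling triangle \cite{OEIS}. Our contribution is to show that the whole
theorem of \cite{AW} can be read off from the product form of the sieve. No
cited result is used in the proof.

Section~II counts the matrices with distinct non-zero columns whose rows
belong to an arbitrary given set. Section~III applies this count to Hamming
codes.

\section{Counting Matrices with Distinct Non-Zero Columns}

Let $x_1,\ldots,x_l$ be unknowns, and let $x_0$ stand for the constant zero.
A {\em triangular system} in these unknowns is obtained by choosing, for
each $j=1,\ldots,l$, either no equation or exactly one of the $j$ equations
$$x_j=x_0,\quad x_j=x_1,\quad\ldots,\quad x_j=x_{j-1}.$$
A system has {\em type} $(q,v)$ if it consists of $q$ equations and exactly
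$v$ of the unknowns $x_1,\ldots,x_l$ occur in it.

\begin{example}
There are six triangular systems for $l=2$. The empty system has type
$(0,0)$. The systems $\{x_1=0\}$ and $\{x_2=0\}$ have type $(1,1)$, the
system $\{x_2=x_1\}$ has type $(1,2)$, and the systems $\{x_1=0,x_2=0\}$ and
$\{x_1=0,x_2=x_1\}$ have type $(2,2)$.
\end{example}

\begin{theorem} \label{Thm1}
Let $\cal R$ be a set of binary vectors of length $l$. The number of
$m\times l$ matrices with all rows in $\cal R$ and with distinct non-zero
columns is
$$\sum_{\cal E}(-1)^{|{\cal E}|}N({\cal E})^m,$$
where $\cal E$ runs over the triangular systems in $l$ unknowns,
$|{\cal E}|$ is the number of equations in $\cal E$, and $N({\cal E})$ is
the number of vectors in $\cal R$ that satisfy $\cal E$.
\end{theorem}
\beginofproof For a matrix with columns ${\bf x}_1,\ldots,{\bf x}_l$, put
${\bf x}_0={\bf 0}$ and consider
\begin{equation} \label{Eq_prod}
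\prod_{j=1}^{l}\Bigl(1-\sum_{i=0}^{j-1}[{\bf x}_j={\bf x}_i]\Bigr),
\end{equation}
where $[P]$ is $1$ if $P$ holds and $0$ otherwise. If
${\bf x}_0,\ldots,{\bf x}_l$ are distinct, every factor is $1$. If not, the
first ${\bf x}_j$ that repeats an earlier vector equals exactly one earlier
vector, so the $j$th factor is $0$. The required number is therefore the sum
of (\ref{Eq_prod}) over all matrices with rows in $\cal R$.

Choosing one term from each factor amounts to choosing a triangular system.
Hence, (\ref{Eq_prod}) expands as
$$\sum_{\cal E}(-1)^{|{\cal E}|}\,[\mbox{the columns satisfy }{\cal E}].$$
The columns satisfy $\cal E$ if and only if each of the $m$ rows does, and
this is the case for $N({\cal E})^m$ of the matrices.
\endofproof

\section{Counting the Stopping Sets of Hamming Codes}

From now on, $\cal R$ is the set of binary vectors of length $l$ whose
weight is not one. We determine $N({\cal E})$ first, and then the number of
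systems of each type.

\begin{lemma} \label{Lem_rows}
If $\cal E$ has type $(q,v)$, then $N({\cal E})=2^{l-q}-(l-v)$.
\end{lemma}
\beginofproof The $l-q$ unknowns that are not left-hand sides can be chosen
freely, and the equations then determine the others in increasing order.
This gives $2^{l-q}$ binary solutions. The vector with a single one, in
position $j$, is a solution if and only if $x_j$ does not occur in $\cal E$.
So exactly $l-v$ solutions have weight one.
\endofproof

For integers $q$ and $v\ge 0$, let $c(q,v)$ be the number of triangular
systems of $q$ equations in $x_1,\ldots,x_v$ in which all $v$ unknowns
occur. Renumbering in increasing order shows that the same count holds for
any $v$ prescribed unknowns. In $l$ unknowns, there are thus
$\binom{l}{v}c(q,v)$ systems of type $(q,v)$.

\begin{lemma} \label{Lem_rec}
We have $c(q,v)=0$ unless $q\le v\le 2q$. Further, $c(q,q)=q!$ for $q\ge 0$,
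and for $v\ge 2$,
\begin{equation} \label{Eq_c}
c(q,v)=v\,c(q-1,v-1)+(v-1)\,c(q-1,v-2).
\end{equation}
\end{lemma}
\beginofproof The $q$ equations have distinct left-hand sides and contain at
most two unknowns each, so $q\le v\le 2q$. If $v=q$, every $x_j$ is a
left-hand side, with $j$ possible right-hand sides, which gives $q!$
systems.

In a system counted by $c(q,v)$, the last unknown occurs in exactly one
equation, say $x_v=x_i$. Delete this equation. If $x_1,\ldots,x_{v-1}$ all
still occur, then $i$ is any of $0,\ldots,v-1$, and what remains is any of
$c(q-1,v-1)$ systems. Otherwise, $x_i$ is the only one of them that has
disappeared. Then $i$ is any of $1,\ldots,v-1$, and what remains is any of
the $c(q-1,v-2)$ systems on the other $v-2$ unknowns.
\endofproof

Let ${\cal K}(r,v)$ be the family of $r$-element subsets of
$\{2,\ldots,v\}$ that contain no two consecutive integers. It is empty for
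$r<0$, and ${\cal K}(0,v)=\{\emptyset\}$. The next lemma solves the
recursion, by the same case distinction as in \cite[Lemma~6]{AW}.

\begin{lemma} \label{Lem_exp}
For all integers $r$ and $v\ge 0$,
$$\frac{c(v-r,v)}{v!}=\sum_{K\in{\cal K}(r,v)}\ \prod_{k\in K}\frac{1}{k}.$$
\end{lemma}
\beginofproof For $v=0,1$, both sides equal $[r=0]$. For $v\ge 2$, both
sides satisfy
$$a(r,v)=a(r,v-1)+\frac{1}{v}\,a(r-1,v-2).$$
On the left, this is (\ref{Eq_c}) divided by $v!$. On the right, it is the
split into the sets $K$ that omit $v$ and those that contain $v$. Induction
on $v$ finishes the proof.
\endofproof

We can now prove the theorem of Abdel-Ghaffar and Weber.

\begin{theorem} \label{Thm2}
For the $m\times(2^m-1)$ parity-check matrix of the binary Hamming code and
for $0\le l\le 2^m-1$,
$$S_l=\frac{1}{l!}\sum_{q=0}^{l}\sum_{v=q}^{\min\{2q,l\}}\!
(-1)^v\binom{l}{v}b(q,v)\left(2^{l-q}-(l-v)\right)^m.$$
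Here the numbers $b(q,v)$, for $q,v\ge 0$, are determined by $b(q,q)=q!$, by
$b(q,v)=0$ if $q>v$ or $q=0<v$, and by
$$b(q,v)=v\,b(q-1,v-1)-(v-1)\,b(q-1,v-2)$$
for $q\ge 1$ and $v\ge 2$. Explicitly, for $v\ge q$,
\begin{equation} \label{Eq_bexp}
b(q,v)=(-1)^{v-q}\,v!\sum_{K\in{\cal K}(v-q,v)}\ \prod_{k\in K}\frac{1}{k}.
\end{equation}
\end{theorem}
\beginofproof By Lemma~\ref{Lem_rec}, the numbers $(-1)^{v-q}c(q,v)$ satisfy
the conditions that determine $b(q,v)$. Hence,
$$(-1)^v\,b(q,v)=(-1)^q\,c(q,v),$$
and (\ref{Eq_bexp}) is Lemma~\ref{Lem_exp}.

Listing the columns of a stopping set of size $l$ in all $l!$ orders, we see
that $l!\,S_l$ is the number of $m\times l$ matrices with rows in $\cal R$
and with distinct non-zero columns. Apply Theorem~\ref{Thm1} and group the
systems by type. By Lemma~\ref{Lem_rows},
$$l!\,S_l=\sum_{q,v}(-1)^q\binom{l}{v}c(q,v)\left(2^{l-q}-(l-v)\right)^m,$$
and by Lemma~\ref{Lem_rec}, only the types with
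$0\le q\le v\le\min\{2q,l\}$ occur.
\endofproof

In \cite{AW}, the sum (\ref{Eq_bexp}) is written over the sequences
$0=k_0,k_1,\ldots,k_{v-q+1}=v+2$ whose successive differences are at least
two. These correspond to our sets by $K=\{k_1,\ldots,k_{v-q}\}$.

The asymptotic estimate of \cite{AW} is the contribution of the empty
system.

\begin{corollary}
For fixed $l\ge 3$ and $n=2^m-1\to\infty$,
$$S_l\sim\frac{(2^l-l)^m}{l!}\sim\frac{n^{\log_2(2^l-l)}}{l!}.$$
\end{corollary}
\beginofproof The empty system has $N({\cal E})=2^l-l$. Every other system
has $N({\cal E})\le 2^{l-1}<2^l-l$, and the number of systems does not
depend on $m$.
\endofproof

Although the proof does not need it, the Stirling sum by which \cite{AW}
first introduces $b(q,v)$ can be recovered as well. Let $s(p,k)$ be the
coefficient of $z^k$ in $z(z-1)\cdots(z-p+1)$. The number of triangular
systems of $q$ equations in $p$ unknowns is the coefficient of $z^{p-q+1}$
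in $z(z+1)\cdots(z+p)$, which is $(-1)^q s(p+1,p-q+1)$. Inclusion and
exclusion on the unknowns that do not occur gives
$$c(q,v)=\sum_{p=0}^{v}(-1)^{v-p+q}\binom{v}{p}s(p+1,p-q+1),$$
and therefore
$$b(q,v)=\sum_{p=0}^{v}(-1)^p\binom{v}{p}s(p+1,p-q+1).$$

As an illustration, Table~\ref{Tab} sorts the $24$ triangular systems in
three unknowns by type. It gives
$$6S_3=5^m-3\cdot 2^m-3\cdot 3^m+6+5\cdot 2^m-6,$$
which is McEliece's expression (\ref{eqME}).

\begin{table}[h]
\caption{Triangular systems in three unknowns} \label{Tab}
$$\begin{array}{|c||c|c|c|c|c|c|} \hline
(q,v)          &(0,0)&(1,1)&(1,2)&(2,2)&(2,3)&(3,3)\\ \hline\hline
\mbox{systems} &  1  &  3  &  3  &  6  &  5  &  6  \\ \hline
N({\cal E})    &  5  &  2  &  3  &  1  &  2  &  1  \\ \hline
\end{array}$$
\end{table}

\end{document}
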